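# Dimension-free continuity of iterative proportional fits of bounded density: almost Lipschitz for one-way marginals, of Ackermann type for log-linear models of high order

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how precisely the marginals of a contingency table must be known in order to determine the limit of the iterative proportional fitting procedure (IPF procedure), uniformly in the number of factors. The fitted tables are assumed to have bounded density with respect to a product measure whose level probabilities are bounded away from zero. For one-way marginals and every input table, the modulus of continuity is of order at most $\Delta\sqrt{\log(1/\Delta)}$. If only the I-divergence from the product measure is bounded, it is of order at most $\sqrt\Delta$. Both orders are sharp. For binary factors and $d$-way marginals, a dimension-free modulus exists for all f-projections with strictly convex $f$. The main result shows that for $d\ge6$ this modulus is of Ackermann type even for the uniform input table, that is, for maximum likelihood estimates in ordinary log-linear models. Two such estimates of density at most $K$ can have disjoint supports although all their $d$-way marginals but one coincide. The remaining marginals differ by less than the reciprocal of an Ackermann function of level $d-4$, evaluated at $\frac14\log_2K-O_d(1)$.

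**Keywords** Iterative proportional fitting · f-projection · Log-linear model · Maximum entropy · Modulus of continuity · Ackermann function

**Mathematics Subject Classification (2020)** 62H17 · 62B10 · 90C31 · 52B12

## 1 Introduction

The IPF procedure adjusts an input table to prescribed marginals. With one-way marginals it is the raking method of survey statistics. With $d$-way marginals and the uniform input table it computes the table of maximum entropy. This table is the extended maximum likelihood estimate in the log-linear model with all interactions of at most $d$ factors. In both applications the marginals are known only approximately.

Gietl and Reffel [9] proved that f-projections on a finite space depend continuously on the projected measure. Under regularity constraints, they also proved that the IPF limit of a matrix depends continuously on the marginals. Their compactness arguments give no rate. Since a table with $n$ factors has exponentially many cells, one would like to know what precision is required, and whether it can be chosen independently of $n$.

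The quantitative bounds of Deligiannidis, De Bortoli and Doucet [5] and of Eckstein and Nutz [7] depend on a cost function, which corresponds to the logarithm of the input table. Straszak and Vishnoi [13] obtain a square root modulus for tables of maximum entropy, up to logarithms. Their constant depends on the input table, the number of constraints and the facets of the marginal polytope.

Without further assumptions no bound is independent of $n$ (Example 3.6). We therefore limit the dependence among the factors of the fitted tables by comparing these tables with a product measure.

Section 2 treats binary factors and fitted tables of density at most $K$. It deduces from a theorem of Diakonikolas and Kane [6] that f-projections have a modulus of continuity which depends only on $d$ and $K$. Section 3 finds the modulus of the IPF limit for one-way marginals, provided that the level probabilities of the product measure are bounded below. It is almost linear under a density bound and a square root under an I-divergence bound, and it does not depend on the input table.

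Section 4 contains the main result. For $d\ge6$, the precision needed to determine a table of maximum entropy and of density at most $K$ is of Ackermann type, of level at least $d-4$. For $d=7$ it is already the reciprocal of a tower of twos whose height is proportional to $\log K$. The level reported in [6] for the upper bound is $d+O(1)$. Section 5 lists open questions.

Throughout, $X=X_1\times\dots\times X_n$ is a finite product set, and each factor has at least two levels. A *table* is a probability vector on $X$. We write $\langle s,g\rangle=\sum_xs(x)g(x)$, and $s\ll t$ means that $s$ vanishes wherever $t$ does. The symbol $\mu=\mu_1\otimes\dots\otimes\mu_n$ denotes a positive product table. Unless another distribution is specified, $\mathbb E$ is the expectation under $\mu$. On a cube $\{\pm1\}^n$, the table $\mu$ is uniform and all polynomials are multilinear.

## 2 Dimension-free continuity of f-projections

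Let $\mathcal P_d$ be the space of sums of functions of at most $d$ factors. On a cube these are the polynomials of degree at most $d$. Two tables have the same $d$-way marginals if and only if their difference is orthogonal to $\mathcal P_d$. We measure the distance between the marginals by
$$\Delta_d(s,s'):=\max\{\langle s'-s,g\rangle \mid g\in\mathcal P_d,\ \mathbb Eg^2\le1\}.$$
For $d=1$ this is a chi-square distance between the one-way marginals $s_i$ and $s_i'$,
$$\Delta_1(s,s')^2=\sum_i\sum_{a\in X_i}\frac{(s_i'(a)-s_i(a))^2}{\mu_i(a)}.$$
On a cube, $\Delta_d$ is the Euclidean distance between the vectors of moments of degree at most $d$.

Let $f:[0,\infty)\to\mathbb R$ be continuous and strictly convex. For $s\ll t$, the f-divergence is $D_f(s|t)=\sum_{t(x)>0}t(x)f(s(x)/t(x))$. We call $s\ll t$ a *$d$-way f-fit of $t$* when it minimizes $D_f(\cdot|t)$ among all tables that are dominated by $t$ and have the same $d$-way marginals as $s$.

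For $f(x)=x\log x$ we write $I(s|t)$ and speak of a *$d$-way fit*. The IPF procedure starts at $t$, cycles through the sets of $d$ factors, and multiplies each time by the ratio of the prescribed marginal to the current one. If some table dominated by $t$ has the prescribed marginals, the procedure converges to the corresponding fit (Csiszár [3, Theorem 3.2]).

**Lemma 2.1** (Sign of the difference of two fits). *If $s,s'$ are $d$-way f-fits of $t$, then some $\Phi\in\mathcal P_d$ satisfies $(s'-s)\Phi>0$ wherever $s'\ne s$.*

*Proof.* Otherwise Gordan's theorem of the alternative yields a nonzero vector $h=\theta\cdot(s'-s)$, with a function $\theta\ge0$, that is orthogonal to $\mathcal P_d$. We may assume $\theta<1$. The tables $s+h$ and $s'-h$ have the marginals of $s$ and $s'$, respectively. Strict convexity in each cell gives
$$D_f(s+h|t)+D_f(s'-h|t)<D_f(s|t)+D_f(s'|t),$$
which contradicts minimality. □

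**Theorem 2.2** (Robust Chow theorem). *For $\varepsilon>0$ and $d\ge1$ there is $\eta(\varepsilon,d)>0$ with the following property. Let $n$ be arbitrary, let $h=\operatorname{sign}\Phi$ for a polynomial $\Phi$ of degree at most $d$ on $\{\pm1\}^n$, where $\operatorname{sign}0=1$, and let $g:\{\pm1\}^n\to[-1,1]$. If the Fourier coefficients of $h$ and $g$ of degree at most $d$ have Euclidean distance at most $\eta(\varepsilon,d)$, then $\mathbb E|h-g|\le\varepsilon$.*

*Proof.* This is the main theorem of Diakonikolas and Kane [6]. □

**Theorem 2.3** (Dimension-free continuity). *Let $s,s'\le K\mu$ be $d$-way f-fits of a table $t$ on $\{\pm1\}^n$. If $\Delta_d(s,s')\le K\eta(\varepsilon/K,d)$, then $\|s-s'\|_1\le\varepsilon$.*

*Proof.* Take $\Phi$ from Lemma 2.1. Apply Theorem 2.2 to $h=\operatorname{sign}\Phi$ and to $g=h-(s'-s)/(K\mu)$, which has values in $[-1,1]$. □

**Remark 2.4.** Diakonikolas and Kane report that their proof gives $1/\eta$ of size $\mathrm{Ackermann}(d+O(1),1/\varepsilon)$. For $d=1$, the bound of De, Diakonikolas, Feldman and Servedio [4, Theorem 7] turns Theorem 2.3 into a modulus of order $\exp(-c\log^{1/3}(1/\Delta_1))$ for fixed $K$. This is weaker than every power of $\Delta_1$. ◇

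## 3 Fitting problems with one-way marginals

In this section we assume $\mu_i(a)\ge\alpha>0$ for all factors $i$ and levels $a$. The letter $C$ denotes constants that depend only on $\alpha$.

**Theorem 3.1** (One-way marginals). *Let $s,s'$ be one-way fits of an arbitrary table $t$, let $\Delta=\Delta_1(s,s')$ and let $H\ge2$. Then the following two statements hold.*

*(i) If $I(s|\mu)\le H$ and $I(s'|\mu)\le H$, then $\|s-s'\|_1\le H^{CH}\sqrt\Delta$.*

*(ii) If $s,s'\le e^H\mu$, then $\|s-s'\|_1\le H^{CH}\Delta\sqrt{\log(e+1/\Delta)}$.*

The natural test function for $s'-s$ is $\log(s'/s)$, but its norm can be arbitrarily large. We replace it by an additive function of controlled norm with almost the same truncation. A related replacement is used by O'Donnell and Servedio [12].

Single out a level $0$ in each factor. Let $z(x)\in\{0,1\}^N$ list the indicators of the events $x_i=a$ with $a\ne0$. Every $\Phi\in\mathcal P_1$ then has the form $\theta+w\cdot z$. We write $|w|$ for the Euclidean norm and put $[v]_R=\max(-R,\min(v,R))$.

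The first lemma is of inverse Littlewood–Offord type. Its proof combines dissociated sets, as in Tao and Vu [14], with the Fourier method of Halász [10].

**Lemma 3.2** (Arithmetic structure). *Let $L\ge2$ and $\mu(|\theta+w\cdot z|\le1)\ge e^{-L}$. Then there is an integer $N\times r$ matrix $M$ of rank $r$, with $0\le r\le CL$, such that*
$$\det(M^TM)\le L^{CL}\quad\text{and}\quad\operatorname{dist}(w,\operatorname{range}M)\le L^{CL}.$$

*Proof.* We proceed in four steps and write $\Phi=\theta+w\cdot z$.

I. Number the levels of each factor consecutively. For each level $a\neq0$ choose a maximal set $D_a$ of factors such that $|\sum_{i\in D_a}c_iw_{ia}|>2$ for all nonzero $c\in\{0,\pm1\}^{D_a}$.

For $i\in D_a$, the variable $x_i$ can be generated by tossing, with probability $2\alpha$, a fair coin between $0$ and $a$. Condition on everything except the outcomes of these coins. At most one joint outcome gives $|\Phi|\le1$. Hence $e^{-L}\le(1-\alpha)^{|D_a|}$.

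The set $D=\{(i,a)\mid i\in D_a\}$ therefore has $k\le L/\alpha^2$ elements. By maximality,
$$w=Qw_D+b,\qquad Q\in\{0,\pm1\}^{N\times k},\quad\|b\|_\infty\le2.\tag{3.1}$$

II. Put $w_{i0}=0$. The characteristic function of $w_{i,x_i}$ at $2\pi\xi$ has squared modulus
$$1-2\sum_{a,a'}\mu_i(a)\mu_i(a')\sin^2\big(\pi\xi(w_{ia}-w_{ia'})\big)\le1-16\alpha^2\sum_a\operatorname{dist}(\xi w_{ia},\mathbb Z)^2.$$
Thus $|\mathbb Ee^{2\pi\mathrm i\xi\Phi}|\le\exp(-8\alpha^2\operatorname{dist}(\xi w,\mathbb Z^N)^2)$. For $T=1/32$, the nonnegative Fejér kernel
$$\Big(\frac{\sin\pi Tv}{\pi Tv}\Big)^2=\frac1T\int_{-T}^T\Big(1-\frac{|\xi|}T\Big)e^{2\pi\mathrm i\xi v}\,d\xi$$
is at least $1/2$ for $|v|\le1$. Put $\rho=\sqrt L/\alpha$, and let $\Xi_0$ be the set of $\xi\in[-T,T]$ with $\operatorname{dist}(\xi w,\mathbb Z^N)\le\rho$. Taking expectations at $v=\Phi$ gives $e^{-L}/2\le|\Xi_0|/T+2e^{-8L}$. So $\Xi_0$ has Lebesgue measure at least $e^{-L}/128$.

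III. Divide $[0,1)^k$ into cubes of side $1/(4k+1)$, and sort the points $\xi\in\Xi_0$ by the cube that contains $\xi w_D \bmod 1$. Take a class of largest measure and subtract one of its elements. This gives a set $\Xi\subseteq[-1/16,1/16]$ that contains $0$ and has measure $\sigma\ge L^{-CL}$.

For $\xi\in\Xi$ we have $\operatorname{dist}(\xi w,\mathbb Z^N)\le2\rho$, and some $p\in\mathbb Z^k$ satisfies $\|\xi w_D-p\|_\infty\le1/(4k+1)$. By (3.1), $\|\xi w-Qp\|_\infty<1/2$. Hence $Qp$ is the integer point nearest to $\xi w$, and $|\xi w-Qp|\le2\rho$.

Let $Z$ be the set of these nearest points. It contains $0$ and spans a subspace $V$ of dimension $r\le k$. Some $\xi\in\Xi$ has $|\xi|\ge\sigma/3$, so $\operatorname{dist}(w,V)\le6\rho/\sigma$.

IV. If $|w|\le8\rho(k+1)/\sigma$, the empty matrix proves the lemma. Assume the contrary. Each point of $Z$ comes from a set of $\xi$ of diameter at most $4\rho/|w|$. Hence
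$$\#Z\ge\frac{\sigma|w|}{4\rho}\ge2(k+1).$$
Let the columns of $M$ be a basis of the lattice $V\cap\mathbb Z^N$. Blichfeldt's inequality [2] states that a finite set $Z$ of lattice points which affinely spans $V$ satisfies
$$\operatorname{vol}_r(\operatorname{conv}Z)\ge\det(M^TM)^{1/2}\,(\#Z-r)/r!.$$
The set $Z$ lies within distance $2\rho$ of a segment in $V$ of length at most $|w|/8$. So it fits into a box of volume $|w|(4\rho)^{r-1}$. It follows that $\det(M^TM)^{1/2}\le2\,r!\,(4\rho)^r/\sigma\le L^{CL}$. □

The next proof adapts the vertex argument of Muroga, Toda and Takasu [11].

**Lemma 3.3** (Test functions). *Let $\Phi\in\mathcal P_1$, $L\ge2$ and $\mu(|\Phi|\le1)\ge e^{-L}$. Then there are $\Gamma\in[1,L^{CL}]$ and a function $G$ with*
$$\mathbb EG^2\le1,\qquad\mu(|G|>u)\le2e^{-u^2/2}\quad(u\ge0),$$
*such that for every $u\ge1$ some $\Psi\in\mathcal P_1$ satisfies*
$$|\Psi|\le\Gamma(u+|G|)\ \text{ on }X,\qquad[\Psi]_1=[\Phi]_1\ \text{ on }\{|G|\le u\}.$$

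*Proof.* Write $\Phi=\theta+w\cdot z$. By Lemma 3.2, $w=Mg+v$ with $|v|\le B:=L^{CL}$. Put $G=v\cdot(z-\mathbb Ez)/B$. Independence and Hoeffding's inequality give the stated properties of $G$. Put $U=\Phi-BG$ and $R=2Bu$.

Consider the pairs $(\theta',g')\in\mathbb R^{1+r}$ for which $U'=\theta'+g'\cdot M^Tz$ satisfies $[U']_R=[U]_R$. They form a nonempty polyhedron. It has a vertex, because the vectors $(1,M^Tz(x))$ span $\mathbb R^{1+r}$. At a vertex there are cells $x^0,\dots,x^r$ for which these vectors are independent and $|U'(x^j)|\le R$.

For any cell $x$, expand $M^T(z(x)-z(x^0))$ in the integer basis $M^T(z(x^j)-z(x^0))$, $1\le j\le r$. By Cramer's rule, each coefficient is bounded by $|\det(M^TY)|$ for some $N\times r$ matrix $Y$ with entries in $\{0,\pm1\}$. The Cauchy–Binet formula and Hadamard's inequality give
$$|\det(M^TY)|\le r^{r/2}\sum_F|\det M_F|\le r^{r/2}\sum_F(\det M_F)^2=r^{r/2}\det(M^TM),$$
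where $M_F$ runs through the $r\times r$ submatrices of the integer matrix $M$. Consequently $|U'|\le WR$ on $X$, with $W=1+2r^{1+r/2}\det(M^TM)$.

Take $\Psi=U'+BG$ and $\Gamma=2WB$. Where $|U|<R$ we have $\Psi=\Phi$. Where $|U|\ge R$ and $|G|\le u$, both $\Psi$ and $\Phi$ have the sign of $U$ and modulus at least $1$. □

*Proof of Theorem 3.1.* We proceed in four steps.

I. Each IPF iterate is $t$ times a product of nonnegative functions of single factors. Hence $s$ and $s'$ are limits of tables $e^gt$ with $g\in\mathcal P_1$. The approximating tables eventually satisfy the hypotheses with $2H$ in place of $H$. By continuity we may therefore assume that $s'=e^{\Phi_0}s$ with $\Phi_0\in\mathcal P_1$, and that $\varepsilon:=\|s-s'\|_1>0$.

II. Put $\bar s=(s+s')/2$. We claim that some positive multiple $\Phi$ of $\Phi_0$ satisfies
$$\bar s(|\Phi|\le1)\ge\tfrac18,\qquad\beta:=\langle s'-s,[\Phi]_1\rangle\ge\tfrac{\varepsilon}{12}.\tag{3.2}$$
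If $\varepsilon\ge1/2$, divide $\Phi_0$ by a median of $|\Phi_0|$ under the measure $|s'-s|\le2\bar s$.

If $\varepsilon<1/2$, take $\Phi=\Phi_0/(3\varepsilon)$. With $\tau=\tanh(|\Phi_0|/2)$ we have $|s'-s|=2\bar s\tau$, so $\langle\bar s,\tau\rangle=\varepsilon/2$. By Markov's inequality, the set $\{\tau\le\varepsilon\}$ has $\bar s$-measure at least $1/2$. On this set $|\Phi_0|\le3\tau\le3\varepsilon$. The cells with $\tau\le\varepsilon/4$ contribute at most $\varepsilon/2$ to $\|s-s'\|_1$, and all other cells have $|\Phi|\ge1/6$. This proves (3.2).

III. Under either hypothesis $I(\bar s|\mu)\le H$. Hence every nonempty event $F$ satisfies $\bar s(F)\log(1/\mu(F))\le H+\log2$. By (3.2), Lemma 3.3 applies with $L=12H$.

On $\{|G|\le u\}$ we have $(s'-s)[\Phi]_1\le(s'-s)\Psi$. Elsewhere $1+|\Psi|\le3\Gamma|G|$. Since $(\mathbb E\Psi^2)^{1/2}\le2\Gamma u$, we obtain
$$\beta\le2\Gamma u\Delta+3\Gamma\big\langle|s'-s|,\,|G|1_{\{|G|>u\}}\big\rangle\qquad\text{for all }u\ge1.\tag{3.3}$$

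IV. The tail bound for $G$ gives $\mathbb Ee^{G^2/4}\le3$. The entropy inequality $\langle s,g\rangle\le I(s|\mu)+\log\mathbb Ee^g$ then yields $\langle s+s',G^2\rangle\le16H$. So the last term of (3.3) is at most $48\Gamma H/u$. The choice $u=96\Gamma H/\beta$ gives $\beta^2\le384\Gamma^2H\Delta$, which proves (i).

Under hypothesis (ii), the Cauchy–Schwarz inequality bounds the last term of (3.3) by $6\Gamma e^{H-u^2/4}$. The choice $u=2\sqrt{\log(12\Gamma e^H/\beta)}$ gives $\beta\le4\Gamma u\Delta$. Thus
$$\varepsilon\le H^{CH}\Delta\sqrt{\log(e+1/\varepsilon)}.$$
This proves (ii) if $\varepsilon>\Delta$, and (ii) is trivial otherwise. □

**Remark 3.4.** The input table may vary as well. Suppose in (ii) that $s'$ is a fit of $t'=e^ht$, where $|h|\le\gamma\le1$. The table $s''$ proportional to $e^{-h}s'$ is a limit of tables $e^gt$ with $g\in\mathcal P_1$, and this is the only property of fits that the proof uses. Moreover $|s''-s'|\le7\gamma s'$, so $\Delta_1(s',s'')\le7\gamma e^{H/2}$. Hence (ii) holds with $\Delta+\gamma$ in place of $\Delta$. ◇

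We turn to sharpness. The flat simplices in the next lemma were also used for lower bounds in [13].

**Lemma 3.5** (Flat simplices). *For all large $\nu$ there are a table $t_0$ on $\{\pm1\}^\nu$ with affinely independent support, an affine function $P_0$ with values $\pm1$ on that support, and a number $0<\delta\le\nu^{-\nu/3}$, such that*
$$\langle t_0,P_0\rangle=0,\qquad\langle t_0,P_0y_1\rangle=\delta,\qquad\langle t_0,P_0y_i\rangle=0\quad(i\ge2).$$

*Proof.* Alon and Vũ [1] construct invertible $\nu\times\nu$ matrices with entries in $\{0,1\}$ whose inverse has an entry of modulus $\nu^{(1/2+o(1))\nu}$. Let $v_1,\dots,v_\nu$ be the columns of such a matrix. After permuting the rows, the large entry is among the numbers $c_j$ defined by $\sum_jc_jv_j=e_1$. Put $v_0=0$ and $c_0=-\sum_{j\ge1}c_j$. At the point $2v_j-(1,\dots,1)$ set $t_0=|c_j|/\|c\|_1$ and $P_0=\operatorname{sign}c_j$. Then $\delta=2/\|c\|_1$. □

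**Example 3.6.** The constant $H^{CH}$ has the right form. A table dominated by $t_0$ is determined by its one-way marginals. Hence both tables $t_0(1\pm P_0)$ are one-way fits of $t_0$. They satisfy both hypotheses of Theorem 3.1 with $H=\nu$. They have disjoint supports, and $\Delta=2\delta\le2H^{-H/3}$. ◇

**Example 3.7.** The dependence on $\Delta$ is also sharp. Take signs $y_1,y_2,z_1,\dots,z_n$, let $0<a\le1/n$, and put
$$S=\sum_iz_i,\qquad\Phi=aS+(an+1)\frac{y_1+y_2}2.$$
Let $t$ spread mass $1-b$ uniformly over $\{y_1\ne y_2\}$. Let it put mass $b/2$ on each of the two cells with $y_1=y_2=-z_1=\dots=-z_n$. The tables $s_\pm=t(1\pm\tanh\Phi)$ satisfy $s_+=e^{2\Phi}s_-$, so both are one-way fits of $s_-$. Define $b$ by
$$\frac b{1-b}=\frac{\mathbb E[S\tanh(aS)]}{n\tanh1}\in[a,2a].$$
Then the means of every $z_i$ under $s_+$ and $s_-$ agree. Consequently $\Delta=2\sqrt2\,b\tanh1\in[a,5a]$. On the other hand,
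$$\|s_+-s_-\|_1\ge2(1-b)\,\mathbb E|\tanh(aS)|\ge c\,a\sqrt n$$
with an absolute constant $c>0$.

For $a=2^{-n}$ we have $s_\pm\le8\mu$, and the order in (ii) is attained. For $a=1/n$ we have $I(s_\pm|\mu)\le\log4+b(n+2)\log2\le6$, and the order in (i) is attained. ◇

## 4 Log-linear models with higher-order marginals

We now work on cubes with the uniform input table. A $d$-way fit of $\mu$ is called a *maximum entropy table of order $d$*.

Define $A_1(m)=2m$, and let $A_{r+1}(m)$ be the result of applying $A_r$ to the number $1$ exactly $m$ times. Thus $A_2(m)=2^m$, and $A_3(m)$ is a tower of $m$ twos. Each $A_r$ is strictly increasing, and $A_r(m)\ge2^m$ for $r\ge2$.

**Theorem 4.1** (Ackermann modulus for log-linear models). *For every $d\ge6$ there is $c_d>0$ with the following property. Let $K\ge4$ and $0<\varepsilon\le2$, and let $m\ge1$ be an integer with $16^m\le c_dK/\varepsilon$. Then on some cube there are maximum entropy tables $s,s'$ of order $d$ for which the following three statements hold.*

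*(i) $s,s'\le K\mu$ and $\|s-s'\|_1=\varepsilon$.*

*(ii) All $d$-way marginals of $s$ and $s'$ coincide, with a single exception.*

*(iii) The $\ell_1$-distance between the exceptional marginals equals $\Delta_d(s,s')$ and is at most $2^{-A_{d-4}(m)}$.*

For $\varepsilon=2$ the two tables have disjoint supports. For $K=4$ and $\varepsilon\to0$ the theorem bounds the modulus of continuity from below at a fixed density. Every primitive recursive function is eventually dominated by some $A_r$. Hence no precision whose reciprocal is primitive recursive in $d$ and $K$ determines all such tables within distance $1$.

The construction is a mixture of branches with rapidly decreasing weights. Each branch removes the discrepancy in the marginals that was left by its predecessor, and leaves a much smaller one. Since its weight is small, it can be highly concentrated without violating the density bound. The difficulty is to keep the whole mixture inside one log-linear model.

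An *$r$-face* is the zero set in the cube of a polynomial of degree at most $r$ that is nonnegative on the cube. We use the following rule repeatedly. Let $F=\{q=0\}$ be an $r$-face, and let $q'$ have degree at most $r$ and be nonnegative on $F$. Then $F\cap\{q'=0\}$ is an $r$-face, as is seen from $Tq+q'$ with $T$ large. The following criterion is standard; compare Geiger, Meek and Sturmfels [8].

**Lemma 4.2** (Recognizing maximum entropy). *Suppose that $\operatorname{supp}s$ is a $d$-face on which $\log s$ agrees with a polynomial of degree at most $d$. Then $s$ is a maximum entropy table of order $d$.*

*Proof.* Let $\tilde s$ have the $d$-way marginals of $s$. The polynomial defining the face has mean zero under $\tilde s$, so $\tilde s\ll s$. Moreover $\langle\tilde s,\log s\rangle=\langle s,\log s\rangle$. Hence $I(\tilde s|\mu)=I(\tilde s|s)+I(s|\mu)\ge I(s|\mu)$. □

The induction uses tables that carry several signs which their moments hardly reveal. Let $\mathcal S$ be the family of nonempty subsets of $\{1,\dots,J\}$. For $\omega\in\{\pm1\}^J$ put $\omega^S=\prod_{j\in S}\omega_j$. A family of signs $(g_S)_{S\in\mathcal S}$ has the form $g_S=\omega^S$ if and only if
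$$g_Sg_Tg_{S\triangle T}=1\quad\text{for all distinct }S,T\in\mathcal S.\tag{4.1}$$

An *$(r,J)$-cipher* consists of a table $t$ on a cube $\{\pm1\}^n$, a map $\omega:\operatorname{supp}t\to\{\pm1\}^J$, a number $\delta>0$ and, for each $S\in\mathcal S$, a polynomial $P_S$ of degree at most $r$ and a monomial $\chi_S$ of degree $r$. We require four properties.

- **(C1)** The support of $t$ is an $(r+3)$-face on which $\log t$ agrees with a polynomial of degree at most $r$.
- **(C2)** On the support of $t$ we have $P_S=\omega^S$.
- **(C3)** For a monomial $N$ of degree at most $r$, the moment $\langle t,\omega^SN\rangle$ equals $\delta$ if $N=\chi_S$ and vanishes otherwise.
- **(C4)** The monomials $\chi_S$ have pairwise disjoint sets of variables. Call all these variables *key variables*. Apart from $\chi_S$, no monomial of degree $r$ in the key variables occurs in $P_S$.

The *cost* of the cipher is $\log_2\max(t/\mu)$, and its *surplus* is $\log_2(1/\delta)-n$. By (C3) we have $\delta\le1$, and $\omega$ is uniformly distributed under $t$. The conditional table given $\omega=a$ is therefore
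$$2^J\,t\,1_{\{\omega=a\}}=t\sum_{U\subseteq\{1,\dots,J\}}a^U\omega^U.\tag{4.2}$$

**Lemma 4.3** (Ciphers of degree one). *For every $J$ and all sufficiently large integers $\kappa$, there is a $(1,J)$-cipher with cost at most $\kappa$ and surplus at least $2\kappa$.*

*Proof.* Apply Lemma 3.5 with $\nu=\lfloor\kappa/2^J\rfloor$. Draw $\omega$ uniformly. Given $\omega$, draw points $y_S\in\{\pm1\}^\nu$, $S\in\mathcal S$, independently from the tables $t_0(1+\omega^SP_0)$. Let $t$ be the joint law of these points. Put $P_S=P_0(y_S)$, and let $\chi_S$ be the first coordinate of $y_S$.

Properties (C2) and (C4) are immediate. Given $\omega$, the $i$-th coordinate of $y_T$ has mean $\langle t_0,y_i\rangle+\delta\,\omega^T1_{\{i=1\}}$. This proves (C3).

To check (C1), extend $\operatorname{supp}t_0$ to an affine basis with barycentric coordinates $\lambda_j$. Then $\operatorname{supp}t_0$ is the zero set of $\sum_{i<j}\lambda_i^2\lambda_j^2+\sum'\lambda_j^2$, where the second sum runs over the added points. So it is a $4$-face. The support of $t$ arises from the product of these faces by imposing (4.1) on the $P_S$. This is done by the cubic polynomials $1-P_SP_TP_{S\triangle T}$, which are nonnegative on the product. On the support, $\log t$ is a constant plus $\sum_S\log t_0(y_S)$. This function is affine, because $\operatorname{supp}t_0$ is affinely independent.

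There are at most $\kappa$ variables, so the cost is at most $\kappa$. The surplus is at least $(\nu/3)\log_2\nu-\kappa$, which exceeds $2\kappa$ for large $\kappa$. □

The next lemma is the core of the construction. Its masks are taken from additive secret sharing. They allow a long parity to be imposed by constraints of small degree without creating new moments.

**Lemma 4.4** (Chaining ciphers). *Let $r\ge2$, $J\ge1$ and $J'=r(2^J-1)$. Suppose that $\ell$ ciphers of type $(r-1,J')$ have costs $\kappa_1,\dots,\kappa_\ell$ and surpluses $\sigma_1,\dots,\sigma_\ell$, where $\kappa_k\le\sigma_{k-1}$ for $k\ge2$. Then there is an $(r,J)$-cipher with*
$$\text{cost}\le\kappa_1+J'+2^J\ell,\qquad\text{surplus}\ge\sum_{k=1}^\ell(\sigma_k-J'-1).$$

*Proof.* We proceed in six steps. Steps I and II define the table, steps III to V verify (C1) to (C4), and step VI estimates cost and surplus.

I. Denote the data of the $k$-th cipher by $t^k,\omega^{(k)},\delta_k,P^k_U,\chi^k_U$, and its $n_k$ variables by $y^k$. Index the components of $\omega^{(k)}$ by the pairs $(S,i)\in\mathcal S\times\{1,\dots,r\}$, and put $\hat S=\{S\}\times\{1,\dots,r\}$.

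The new cube has $\ell$ blocks of variables. Block $k$ consists of $y^k$, of $J'$ signs $m^k_{S,i}$ called *masks*, and of a *selector* $u_k$. For convenience the selector is coded affinely with values in $\{0,1\}$. Put
$$m^k_{S,0}=-1,\qquad x^k_S=m^k_{S,r},\qquad\psi^k_S=x^k_S\,\chi^k_{\hat S}.$$
The monomials $\psi_S^k$ have degree $r$ and pairwise disjoint sets of variables. Name the variables of $\psi^k_S$ as $z^k_{S,1},\dots,z^k_{S,r}$.

II. For each $k$ we define a table $\tau_k$, called *branch $k$*, by the following experiment.

(a) Set $u_k=1$, and set all other selectors to $0$.

(b) Draw $\omega\in\{\pm1\}^J$ uniformly. Independently for each $S$, draw signs $z_{S,1},\dots,z_{S,r}$ uniformly subject to $\prod_iz_{S,i}=-\omega^S$. If $k\ge2$, record them as $z^{k-1}_{S,i}=z_{S,i}$, and set the other variables of $y^{k-1}$ to $1$. If $k=1$, they are not recorded.

(c) Draw the masks of block $k$ uniformly and independently. Put
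$$a_{S,i}=z_{S,i}\,m^k_{S,i-1}\,m^k_{S,i},$$
and draw $y^k$ from $t^k$ conditioned on $\omega^{(k)}=a$.

(d) Set $x^j_S=-1$ for all $S$ and all $j\notin\{k-1,k\}$. Draw all remaining variables uniformly and independently.

The product of the $a_{S,i}$ over $i$ telescopes. Thus
$$\omega^S=x^k_S\,a^{\hat S}=x^k_S\,P^k_{\hat S}(y^k)\quad\text{on branch }k.\tag{4.3}$$
In particular, $\omega$ is a function of the cell. The branches have disjoint supports. Define
$$t=\sum_kw_k\tau_k,\qquad w_k=\delta_1\cdots\delta_{k-1}/Z,\qquad\delta=w_\ell\delta_\ell,\qquad\chi_S=\psi^\ell_S,$$
where $Z\ge1$ normalizes the weights.

III. We verify (C1). Let $q_k\ge0$ have degree at most $r+2$ and zero set $\operatorname{supp}t^k$. Start with the common zero set of the nonnegative polynomials
$$\Big(1-\sum_ku_k\Big)^2,\qquad u_kq_k(y^k),\qquad u_k(1\mp v),$$
where the last one is included whenever branch $k$ fixes a sign $v$ at $\pm1$ in (b) or (d). On this face, $u_k=1$ implies that all $P^k_U$ have values $\pm1$. Therefore the polynomials
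$$u_k\Big(1-x^k_Sx^k_Tx^k_{S\triangle T}\,P^k_{\hat S\cup\hat T\cup\widehat{S\triangle T}}\Big)\qquad(S\ne T),\tag{4.4}$$
$$u_k\Big(1-z^{k-1}_{S,i}\,m^k_{S,i-1}m^k_{S,i}\,P^k_{\{(S,i)\}}\Big)\qquad(k\ge2)\tag{4.5}$$
are nonnegative on it. All degrees are at most $r+3$. So the common zero set of all these polynomials is an $(r+3)$-face, and it contains $\operatorname{supp}t$.

Conversely, take a cell of this face with $u_k=1$, and put $a=\omega^{(k)}(y^k)$. By (4.4) and (4.1), there is a unique $\omega$ with $x^k_Sa^{\hat S}=\omega^S$ for all $S$. The signs $z_{S,i}=a_{S,i}m^k_{S,i-1}m^k_{S,i}$ then have product $-\omega^S$. For $k\ge2$ they agree with the recorded signs, by (4.5).

Hence the cell arises from exactly one outcome of the experiment. Its probability is $t^k(y^k)$ times a positive constant that depends only on $k$. So the face equals $\operatorname{supp}t$, and on it
$$\log t=\sum_ku_k\big(b_k+p_k(y^k)\big).$$
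Here the $b_k$ are constants, and $p_k$ is a polynomial of degree at most $r-1$ that represents $\log t^k$. This proves (C1).

IV. We verify (C3). Fix $k$, $S$ and a monomial $N$ of degree at most $r$. Write $N=N_1N_2N_3$. The factor $N_1$ collects the signs recorded in (b) and the masks of block $k$, the factor $N_2$ collects the variables $y^k$, and $N_3$ collects the rest. In this step $\mathbb E$ refers to the experiment for branch $k$. By (4.2),
$$\langle\tau_k,\omega^SN\rangle=\mathbb E[N_3]\sum_U\mathbb E\big[\omega^SN_1a^U\big]\,\big\langle t^k,(\omega^{(k)})^UN_2\big\rangle.$$
The masks are independent of $(\omega,z)$. Given $\omega$, a product of signs $z_{T,i}$ has mean zero unless it contains, for each $T$, either all or none of $z_{T,1},\dots,z_{T,r}$.

Consider $U=\emptyset$. Since $\deg N_1\le r$, the term vanishes unless $k\ge2$ and $N=N_1=\psi^{k-1}_S$. In that case it equals $-1$.

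Now consider a nonzero term with $U\ne\emptyset$. Property (C3) of the $k$-th cipher forces $\deg N_2\ge r-1$, so $\deg N_1\le1$. For each $T$ with $U\cap\hat T\ne\emptyset$, take the largest $i$ with $(T,i)\in U$. The mask $m^k_{T,i}$ occurs exactly once in $a^U$ and must be cancelled by $N_1$. Hence there is only one such $T$, and $N_1$ is this mask.

The product $\prod_{(T,i)\in U}z_{T,i}$ must now be correlated with $\omega^S$. This forces $U=\hat S$. Thus $N_1=x^k_S$, $N_2=\chi^k_{\hat S}$ and $N_3=1$. By (4.3), the term equals $\delta_k$. We have shown that
$$\langle\tau_k,\omega^SN\rangle=\delta_k1_{\{N=\psi^k_S\}}-1_{\{k\ge2,\ N=\psi^{k-1}_S\}}.$$
Since $w_{k+1}=w_k\delta_k$, the weighted sum over $k$ telescopes to $\delta\,1_{\{N=\chi_S\}}$. This proves (C3).

V. We verify (C2) and (C4). Fix $S$ and consider the polynomials
$$Q_k=(x^k_S+1-u_k)\,P^k_{\hat S}(y^k),$$
which have degree at most $r$. By (4.3), $Q_k=\omega^S$ on branch $k$. By (d), $Q_k=0$ on all branches other than $k$ and $k+1$.

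On branch $k+1$, substitute the fixed variables into $Q_k$. The variables of $y^k$ that remain are key variables of the $k$-th cipher. By (C4) for that cipher, there are a number $\gamma_k$ and a polynomial $R_k$ in block $k$, of degree at most $r-1$, such that
$$Q_k=\gamma_k\psi^k_S+R_k=-\gamma_k\omega^S+R_k\quad\text{on branch }k+1.$$
Put $c_1=1$ and $c_{k+1}=1+\gamma_kc_k$, and define
$$P_S=\sum_{k\le\ell}c_kQ_k-\sum_{k<\ell}c_ku_{k+1}R_k.$$
This polynomial has degree at most $r$. It equals $\omega^S$ on branch $1$, and it equals $(c_{k+1}-\gamma_kc_k)\omega^S=\omega^S$ on branch $k+1$. This proves (C2).

The new key variables occur only in $Q_\ell$. By (C4) for the last cipher, $\psi^\ell_S$ is the only monomial of degree $r$ in these variables that can occur in $Q_\ell$. This proves (C4).

VI. There are $2^J\ell$ variables $u_j$ and $x^j_S$ in total. On branch $k$, their joint law with $y^{k-1}$ has density at most $2^{2^J\ell+n_{k-1}}$, where $n_0=0$. The other variables outside $y^k$ are uniform and independent of them. By (4.2), the conditional density of $y^k$ is at most $2^{J'+\kappa_k}$. Hence
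$$\tau_k\le2^{2^J\ell+J'+n_{k-1}+\kappa_k}\mu.$$
For $k\ge2$ we have $w_k\le\delta_{k-1}=2^{-n_{k-1}-\sigma_{k-1}}\le2^{-n_{k-1}-\kappa_k}$. Since the branches are disjoint, the bound on the cost follows.

Finally, $\delta\le\prod_k\delta_k$, and the new cube has $\sum_k(n_k+J'+1)$ variables. This gives the bound on the surplus. □

**Lemma 4.5** (Growth of the surplus). *For all $r\ge2$ and $J\ge1$ there is a constant $C_{r,J}$ such that, for every $m\ge1$, some $(r,J)$-cipher has cost at most $C_{r,J}+2^{J+1}m$ and surplus at least $A_r(m)$.*

*Proof.* We use induction on $r$, simultaneously for all $J$. Let $J'=r(2^J-1)$. Put $h(\kappa)=2\kappa$ if $r=2$, and put $h(\kappa)=A_{r-1}(\lfloor2^{-J'-2}\kappa\rfloor)$ if $r\ge3$.

There is an integer $\kappa_0\ge J'+2$ such that two facts hold for all integers $\kappa\ge\kappa_0$. First, some $(r-1,J')$-cipher has cost at most $\kappa$ and surplus at least $h(\kappa)$. This follows from Lemma 4.3 or from the induction hypothesis. Second,
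$$h(\kappa)\ge\kappa\quad\text{and}\quad h(h(\kappa))\ge A_{r-1}(\kappa).$$
For $r\ge3$ this holds because $h$ grows at least exponentially.

Apply Lemma 4.4 to $2m$ such ciphers, with the cost bounds $\kappa_0,h(\kappa_0),h(h(\kappa_0)),\dots$. The resulting cost is at most $\kappa_0+J'+2^{J+1}m$. Every $\sigma_k$ exceeds $J'+1$. Writing $A^{\circ m}$ for the $m$-fold iterate, we also have
$$\sigma_{2m}\ge A_{r-1}^{\circ m}(\kappa_0)\ge A_{r-1}^{\circ m}(1)+\kappa_0-1\ge A_r(m)+J'+1.$$
So the resulting surplus is at least $A_r(m)$. □

*Proof of Theorem 4.1.* Put $r=d-4$ and $\lambda=\varepsilon/2$. Take an $(r,1)$-cipher $(t,\omega,\delta,P,\chi)$ from Lemma 4.5, with variables $y$. Add a selector $u\in\{0,1\}$ and four signs $x,v_1,v_2,v_3$.

Let $\pi_0$ be the uniform table on $\{u=0,\ x=-1\}$. Under $\pi_1$, let $u=1$, let $y$ have law $t$, and let the four new signs be uniform and independent. Define
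$$Q=(x+1-u)\,v_1v_2v_3\,P(y),\qquad s_\pm=(1-\lambda)\pi_0+\lambda(1\pm Q)\pi_1.$$
The polynomial $Q$ has degree at most $d$. It vanishes on $\operatorname{supp}\pi_0$. Under $\pi_1$ it has values $\pm1$ and mean zero. Hence $s_+$ and $s_-$ are tables, and $\|s_+-s_-\|_1=\varepsilon$. Their densities are at most $\max\{4,\,2\varepsilon\,2^{C_{r,1}}16^m\}$. This proves (i) with $c_d=2^{-C_{r,1}-1}$.

Let $q\ge0$ have degree at most $r+3$ and zero set $\operatorname{supp}t$. The support of $s_\pm$ is cut out successively by
$$(1-u)(1+x),\qquad u\,q(y),\qquad u\mp Q,$$
together with $1-u$ if $\lambda=1$. Each of these polynomials has degree at most $d$ and is nonnegative on the preceding face. On the support, $\log s_\pm$ is the sum of $u\log t(y)$ and an affine function of $u$. By (C1) and Lemma 4.2, both $s_+$ and $s_-$ are maximum entropy tables of order $d$.

We have $s_+-s_-=\varepsilon Q\pi_1$. A monomial has a nonzero moment under this signed measure only if it contains $xv_1v_2v_3$. By (C3), the only such monomial of degree at most $d$ is $xv_1v_2v_3\chi$. It has degree $d$, and its moment is $\varepsilon\delta$. This proves (ii). It also shows that both quantities in (iii) equal $\varepsilon\delta$. The bound on the surplus gives $\varepsilon\delta\le2\delta\le2^{-A_r(m)}$. □

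**Remark 4.6.** Empty cells are not the cause of the phenomenon. Let $q$ define the face in Lemma 4.2, and let $p$ represent $\log s$. The positive tables proportional to $e^{p-Tq}$ belong to the log-linear model of order $d$ and tend to $s$ as $T\to\infty$. So the density bound, the distance $\varepsilon$ and the bound on $\Delta_d$ hold, up to arbitrarily small errors, for two positive members of the model. ◇

The same examples force large interaction parameters, even in approximate fits.

**Corollary 4.7** (Size of the parameters). *Let $d\ge6$, and let $s$ be the table $s_+$ constructed above for $\varepsilon=2$. Suppose that $\pi=e^p\mu$ is a table with $\deg p\le d$ and $I(s|\pi)\le1/2$. Then $p$ has a coefficient of modulus at least $2^{A_{d-4}(m)}/3$.*

*Proof.* The tables $s_+$ and $s_-$ have disjoint supports and are exchanged by flipping $v_1$. Their average $\bar s$ therefore satisfies $I(s|\mu)-I(\bar s|\mu)=\log2$. If $c$ is the coefficient of $xv_1v_2v_3\chi$ in $p$, then
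$$\tfrac12\ge I(s|\pi)-I(\bar s|\pi)=\log2-\langle s-\bar s,p\rangle\ge\log2-\tfrac12|c|\,2^{-A_{d-4}(m)}.$$
The claim follows because $2\log2-1>1/3$. □

**Remark 4.8.** Straszak and Vishnoi [13, Theorem 2.2] obtain superpolynomial parameters for a specially constructed set of lattice points. Corollary 4.7 concerns a standard model on the full cube, and its bound is expressed in terms of the density alone. The number of factors in our examples is itself very large, so they do not conflict with bounds that depend on $n$.

Diakonikolas and Kane [6] expected $1/\eta(\varepsilon,d)$ to be quasi-polynomial in $1/\varepsilon$. Theorems 2.3 and 4.1 exclude this for $d\ge6$. A lower bound for threshold functions alone would not give Theorem 4.1, since it controls only the sign of $s'-s$ and does not place $s$ or $s'$ in the log-linear model. ◇

## 5 Conclusion and perspectives

For fitted tables of bounded density on binary factors, continuity in the marginals holds uniformly in the number of factors (Theorem 2.3). Its quantitative form depends strongly on the order of the marginals. With one-way marginals the IPF limit is almost Lipschitz for every input table, and this extends to factors whose level probabilities are bounded below (Theorem 3.1). With $d$-way marginals and $d\ge6$, even the maximum entropy table requires a precision of Ackermann level at least $d-4$ (Theorem 4.1). This matches the level reported in [6] up to an additive constant.

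Several questions are left open. For the uniform input table we have not determined the modulus for $2\le d\le5$, which includes the Ising model. We also do not know the exact Ackermann level for larger $d$. Finally, Theorem 4.1 uses all interactions of order at most $d$. It would be useful to characterize the hierarchical log-linear models that admit a dimension-free Hölder modulus.

## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

[2] H. F. Blichfeldt. Notes on geometry of numbers. *Bulletin of the American Mathematical Society*, 27:150–153, 1921.

[3] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[4] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *Journal of the ACM*, 61(2), 2014. arXiv:1206.0985.

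[5] G. Deligiannidis, V. De Bortoli, and A. Doucet. Quantitative uniform stability of the iterative proportional fitting procedure. arXiv:2108.08129, 2021.

[6] I. Diakonikolas and D. M. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). In *Proceedings of the 51st ACM Symposium on Theory of Computing*, 2019. arXiv:1811.03491.

[7] S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798, 2021.

[8] D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Annals of Statistics*, 34:1463–1492, 2006.

[9] C. Gietl and F. P. Reffel. Continuity of f-projections and applications to the iterative proportional fitting procedure. Preprint 13/2013, Institut für Mathematik, Universität Augsburg, 2013.

[10] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211, 1977.

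[11] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271:376–418, 1961.

[12] R. O'Donnell and R. A. Servedio. The Chow parameters problem. *SIAM Journal on Computing*, 40:165–199, 2011.

[13] D. Straszak and N. K. Vishnoi. Maximum entropy distributions: bit complexity and stability. In *Proceedings of the 32nd Conference on Learning Theory*, 2019. arXiv:1711.02036.

[14] T. Tao and V. H. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169:595–632, 2009.
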